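# Robust Local Differential Privacy Beyond the χ² Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of data that is correlated with a secret, when privacy must hold for every distribution in an uncertainty set. An exact convex formulation of the optimal protocol is known for a χ² ball. It rests on the fact that the conditional distributions of this ball form a convex set. We determine exactly which smooth $f$-divergences have this property. Rényi divergences have it if and only if their order is at least $1/2$. We derive exact duals of the privacy constraints for a large class of divergences, which includes confidence sets valid at every sample size. Total variation balls and reversed χ² balls lie outside this class, and for them we give a polynomial-time algorithm. For arbitrary convex uncertainty sets with positive marginals we give an approximation scheme, and we show that exact verification of privacy is hard.

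## I. Introduction

A user holds a pair $(S,U)$ and wishes to report $U$ while keeping $S$ hidden. Because the two are dependent, the user reports a randomized value $Y$ instead. The report should have small expected distortion, and for all $y,s_1,s_2$ it should satisfy

$$\mathbb P(Y=y\mid S=s_1)\le \mathrm e^{\varepsilon}\,\mathbb P(Y=y\mid S=s_2). \tag{1}$$

Whether (1) holds depends on the distribution of $(S,U)$, which can only be estimated. Robust Local Differential Privacy (RLDP) therefore asks for (1) under every distribution in an uncertainty set $\mathcal F$. The difficulty is that (1) compares two ratios with different denominators, so finding the worst distribution is not a convex problem as it stands.

Goseling and Lopuhaä-Zwakenberg [1, Thms. 3 and 4] overcame this for a χ² ball. They computed the projection of the ball onto a pair of conditional distributions, which is convex, and then its support function. Their other papers treat χ² balls [2] and Rényi balls [3] with mutual information as the utility. There the uncertainty set is replaced by an enclosing polytope, which gives sufficient conditions for RLDP. Other leakage measures have been studied under $\ell_1$ uncertainty [4], [5]. To our knowledge, the χ² ball is the only divergence ball for which an exact tractable form of RLDP has been given.

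This paper determines how far the result of [1] extends. Its contributions are:

1. A necessary and sufficient condition on a smooth $f$ for all $f$-divergence balls to have convex projections (Theorem 2). This is the main result.
2. Explicit support functions for a large class of divergences, smooth or not (Theorems 3 and 4). The χ² ball is one member of this class. Another is the likelihood ball. To reach a given radius at confidence $1-\alpha$ on fixed alphabets, it needs $O(\log(1/\alpha))$ samples, whereas the χ² ball needs $\Omega(1/\alpha)$.
3. Algorithms that do not need a convex projection (Theorems 5 and 6), and a limit on such algorithms (Theorem 7).

We borrow several ideas. Projecting before dualizing is the strategy of [1], and duality for divergence balls is developed in [6]. Lapidoth and Pfister [7] showed that the Rényi divergence to a product distribution is jointly convex in the two factors for orders at least $1/2$, and not in general for smaller orders. The geometric-mean argument behind Theorem 3 extends theirs. Theorem 4 uses Sibson's identity [8], and a related decomposition of the Hellinger distance appears in [9]. The necessity part of Theorem 2 follows a theme of Debreu and Koopmans [10]: convex sublevel sets of a sum restrict the curvature of its terms. Theorems 6 and 7 adapt the gridding method of fractional programming [11] and the hardness argument of Matsui [12].

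Section II sets up the model and Section III recalls the duality we need. Section IV contains the classification and the support functions. Section V treats other uncertainty sets, Section VI gives examples, and Section VII lists open questions. The theorems are proved in the appendices.

## II. Model

Let $\mathcal S,\mathcal U,\mathcal Y$ be finite alphabets, and write $\mathcal P_{\mathcal X}$ for the probability simplex on $\mathcal X$. A protocol is a conditional distribution $Q=(Q_{y|s,u})$. Distortion is measured by a function $d:\mathcal U\times\mathcal Y\to[0,d_{\max}]$. From $n$ independent samples of an unknown $P^*\in\mathcal P_{\mathcal S\times\mathcal U}$ one obtains the empirical distribution $\hat P$, which may have empty cells.

For $p\in\mathcal P_{\mathcal S}$ and $R=(R_s)_s\in\mathcal P_{\mathcal U}^{\mathcal S}$, let $p\circ R$ be the joint distribution with entries $p_sR_{s,u}$. The *projection* of a compact set $\mathcal F\subset\mathcal P_{\mathcal S\times\mathcal U}$ is

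$$\mathcal F_{U|S}=\{R:\ p\circ R\in\mathcal F\text{ for some }p\}.$$

Its image under $R\mapsto(R_{s_1},R_{s_2})$ is denoted $\mathcal F_{U|s_1,s_2}$. In particular, when $P_s=0$ every distribution counts as a conditional distribution given $s$.

**Definition 1.** A protocol $Q$ satisfies $(\varepsilon,\mathcal F)$-RLDP if for all $y$, all $s_1\ne s_2$ and all $(R_1,R_2)\in\mathcal F_{U|s_1,s_2}$,

$$\sum_u R_{1,u}Q_{y|s_1,u}\le \mathrm e^\varepsilon\sum_u R_{2,u}Q_{y|s_2,u}.$$

We consider the two problems of [1] that have robust privacy. Both range over all $(\varepsilon,\mathcal F)$-RLDP protocols:

$$\textsf{NURP}:\ \min_Q\ \mathbb E_{\hat P}[d(U,Y)],\qquad\quad \textsf{RURP}:\ \min_Q\ \max_{P\in\mathcal F}\mathbb E_{P}[d(U,Y)].$$

A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Put $f(0)=\lim_{x\downarrow0}f(x)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. Unless stated otherwise, $\mathcal F$ is a ball of radius $B>0$:

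$$\mathcal F=\{P: D_f(P\|\hat P)\le B\},\qquad D_f(P\|\hat P)=\sum_{s,u}\hat P_{s,u}\,f\!\left(\frac{P_{s,u}}{\hat P_{s,u}}\right). \tag{2}$$

A term with $\hat P_{s,u}=0$ is read as $f'(\infty)P_{s,u}$, with $\infty\cdot0=0$. We use the standard facts that $D_f$ is jointly convex, is jointly lower semicontinuous, and does not increase when cells are merged.

The *Rényi ball* of order $r>0$ and radius $\rho>0$ is

$$\Big\{P:\ \tfrac1{r-1}\log\sum_{s,u}\hat P_{s,u}^{\,r}P_{s,u}^{1-r}\le\rho\Big\}.$$

It has the form (2) with $f_r(x)=(x^{1-r}-1)/(r-1)$. The limiting case $r=1$, with $f_1(x)=-\log x$, is the *likelihood ball*. The case $r=2$ is the χ² ball of [1], with $B=\mathrm e^\rho-1$.

## III. Robust optimization

The support function of a set $\mathcal A$ is $\delta^*(v\mid\mathcal A)=\sup_{a\in\mathcal A}v^Ta$. Definition 1 says that for all $y$ and $s_1\neq s_2$,

$$\delta^*\big((Q_{y|s_1,u})_u,\ (-\mathrm e^\varepsilon Q_{y|s_2,u})_u\ \big|\ \mathcal F_{U|s_1,s_2}\big)\le0. \tag{3}$$

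Suppose that $\delta^*(v\mid\mathcal A)$ is the minimum, over auxiliary variables, of an explicit function that is jointly convex in $v$ and these variables. Then (3) becomes an ordinary convex constraint. We obtain such expressions from Lagrange duality.

**Theorem 1** ([13, Thm. 28.2]). *Let $\mathcal C$ be a convex set, let $g_1,\dots,g_m$ be finite and convex on $\mathcal C$, and let $A$ be an affine map. Put $\mathcal A=\{a\in\mathcal C: A(a)=0,\ g_i(a)\le0\ \forall i\}$. Suppose that some point of $\mathcal A$ in the relative interior of $\mathcal C$ has all $g_i<0$. If $\delta^*(v\mid\mathcal A)$ is finite, then*

$$\delta^*(v\mid\mathcal A)=\min_{c\ge0,\ \mu}\ \sup_{a\in\mathcal C}\Big\{v^Ta-\sum_ic_ig_i(a)-\mu^TA(a)\Big\}.$$

## IV. Closed-form expressions for divergence balls

### A. Robust utility

The worst-case distortion is $\delta^*(v\mid\mathcal F)$ with $v_{s,u}=\sum_yQ_{y|s,u}d(u,y)$. No projection is involved, so known results apply. With $\phi(z)=\sup_{x\ge0}\{zx-f(x)\}$, one has [6]

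$$\delta^*(v\mid\mathcal F)=\inf_{c>0,\ \nu}\Big\{\nu+cB+c\sum_{s,u}\hat P_{s,u}\,\phi\Big(\frac{v_{s,u}-\nu}{c}\Big)\Big\}. \tag{4}$$

For an empty cell, $\hat P_{s,u}\phi(z)$ is read as $0$ if $z\le f'(\infty)$ and as $\infty$ otherwise.

### B. Robust privacy

Applying Theorem 1 to (3) requires a convex projection, so we first decide when the projection is convex. Call a generator *smooth* if it is twice continuously differentiable with $f''>0$. For such $f$, let

$$\Lambda_f=\big\{\mathbb E[Xf'(X)]:\ X>0\text{ takes finitely many values},\ \mathbb EX=1\big\}.$$

**Definition 2.** A smooth generator $f$ is *admissible* if for every $\lambda\in\Lambda_f$ there are $a,\kappa\in\mathbb R$ such that

$$\frac{(a-f'(x))^2}{xf''(x)}\le2(a-\lambda)+\kappa\,(\lambda-f'(x))\qquad\text{for all }x>0. \tag{5}$$

**Theorem 2.** *Let $f$ be a smooth generator.*

1. *If $f$ is admissible, then $\mathcal F_{U|S}$, and hence each $\mathcal F_{U|s_1,s_2}$, is convex for all alphabets, all $\hat P$ and all $B>0$.*
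2. *If $f$ is not admissible, then $\mathcal F_{U|s_1,s_2}$ is nonconvex for some $B>0$ and some strictly positive $\hat P$ with $|\mathcal S|=2$ and $|\mathcal U|=4$.*

The criterion is easy to apply to the common divergences.

**Corollary 1.** *The Rényi generator $f_r$ is admissible if and only if $r\ge1/2$. The following generators are not admissible:*

- *Kullback–Leibler, $x\log x$;*
- *reversed χ², $(x-1)^2$;*
- *Jensen–Shannon, $x\log x-(x+1)\log\frac{x+1}2$;*
- *triangular discrimination, $(x-1)^2/(x+1)$.*

If we take $\kappa=2$ and $a=f'(\infty)$, then $\lambda$ cancels from (5), leaving $f'(\infty)-f'(x)\le2xf''(x)$. This sufficient condition can be stated without any smoothness.

**Definition 3.** A generator $f$ is *root-convex* if $f'(\infty)<\infty$ and

$$\psi(t)=f(t^2)-f'(\infty)(t^2-1)$$

is convex on $(0,\infty)$.

Root-convex generators form a convex cone. It contains every $f_r$ with $r\ge1/2$, as well as nonsmooth generators such as $\max\{1-\sqrt x,0\}$. For $z,c\ge0$ define the jointly convex function

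$$\sigma(z,c)=\sup_{t>0}\{-2zt-c\,\psi(t)\}.$$

**Theorem 3.** *Let $f$ be root-convex. Then $\mathcal F_{U|S}$ is convex, and for every $v\in\mathbb R^{\mathcal S\times\mathcal U}$,*

$$\delta^*(v\mid\mathcal F_{U|S})=\min\Big\{cB+\nu+\sum_s\mu_s+\sum_{s,u}\hat P_{s,u}\,\sigma(z_{s,u},c)\Big\}. \tag{6}$$

*The minimum is over $c\ge0$, $z\ge0$, $\nu$ and $\mu$ such that for every $s$,*

$$\mu_s\ge\max_uv_{s,u},\qquad\sum_u\frac{\hat P_{s,u}\,z_{s,u}^2}{\mu_s-v_{s,u}}\le\nu. \tag{7}$$

*Empty cells are omitted from the sums, and $0/0=0$.*

To obtain (3), set $v_s=0$ for $s\notin\{s_1,s_2\}$. The cells of these other rows may first be merged into one. This leaves $\mathcal F_{U|s_1,s_2}$ unchanged, because merging does not increase $D_f$ and splitting in proportion to $\hat P$ preserves it. Thus NURP and RURP have exact convex formulations with $O(|\mathcal Y||\mathcal S|^2|\mathcal U|)$ variables and constraints.

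For Rényi balls, three auxiliary variables suffice.

**Theorem 4.** *Let $\mathcal F$ be a Rényi ball of order $r>1/2$ and radius $\rho$, and let $\hat P_{s_1},\hat P_{s_2}>0$. For $r\ne1$ put*

$$\beta=1-\frac1r,\qquad C=\mathrm e^{\beta\rho}-1+\hat P_{s_1}+\hat P_{s_2},\qquad h_s(R)=\Big(\sum_u\hat P_{s,u}^{\,r}R_u^{1-r}\Big)^{1/r}.$$

*Then*

$$\mathcal F_{U|s_1,s_2}=\big\{(R_1,R_2)\in\mathcal P_{\mathcal U}^2:\ \beta^{-1}\big(h_{s_1}(R_1)+h_{s_2}(R_2)-C\big)\le0\big\}, \tag{8}$$

*and $\delta^*(v_1,v_2\mid\mathcal F_{U|s_1,s_2})$ is the infimum, over $c>0$ and $\mu_i>\max_uv_{i,u}$, of*

$$\frac{cC}\beta+\sum_{i=1}^2\bigg[\mu_i-\frac{1+\beta}\beta\Big(c\sum_u\hat P_{s_i,u}(\mu_i-v_{i,u})^\beta\Big)^{\frac1{1+\beta}}\bigg]. \tag{9}$$

*For $r=1$ the support function is the infimum, over the same range, of*

$$c\rho+\sum_{i=1}^2\bigg[\mu_i+c\sum_u\hat P_{s_i,u}\Big(\log\frac{c\hat P_{s_i}}{\mu_i-v_{i,u}}-1\Big)\bigg]. \tag{10}$$

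*Both expressions are jointly convex in $(c,\mu,v)$. The infima are attained once the expressions are extended to the boundary by lower semicontinuity.*

For $r=2$, (8) is [1, Thm. 3]. After rescaling $c$, (9) is [1, Thm. 4] with its $2|\mathcal U|+1$ auxiliary variables reduced to three.

## V. Other uncertainty sets

A nonconvex projection does not make the problem intractable. Call $\phi$ *piecewise polynomial* if its domain is a finite union of intervals with rational or infinite endpoints, and on each of them $\phi$ is a polynomial with rational coefficients. This covers total variation, where $f(x)=|x-1|$ and $\phi(z)=\max\{z,-1\}$ on $(-\infty,1]$. It also covers $f(x)=(x-1)^2$, where $\phi(z)=\max\{1+z/2,0\}^2-1$.

**Theorem 5.** *Fix a generator whose conjugate $\phi$ is piecewise polynomial. Let $\hat P$, $B$, $\mathrm e^\varepsilon$ and $d$ be rational.*

1. *Whether a rational protocol satisfies $(\varepsilon,\mathcal F)$-RLDP can be decided exactly in polynomial time.*
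2. *If $\varepsilon>0$, an $(\varepsilon,\mathcal F)$-RLDP protocol within $\eta$ of the optimum of NURP or RURP can be found in time polynomial in the input size and $\log(1/\eta)$.*

Now let $\mathcal F$ be any compact convex set on which $P_s\ge\gamma>0$ for all $s$. We use only the support function of $\mathcal F$ itself, which for a divergence ball is (4).

Fix $0<\eta<\varepsilon$, and put $t_j=\gamma\mathrm e^{j\eta}$ and $J=\lceil2\log(1/\gamma)/\eta\rceil$. Let $\mathbf 1_s\in\mathbb R^{\mathcal S\times\mathcal U}$ be the indicator of row $s$. Let $Q^{y,s}$ have entries $Q_{y|s,u}$ in row $s$ and zeros elsewhere. For all $y$, all $s_1\neq s_2$, and all $j\in\{1,\dots,J\}$ such that $P_{s_1}<t_jP_{s_2}$ for some $P\in\mathcal F$, impose the convex constraint

$$\exists\nu\ge0:\quad\delta^*\big(Q^{y,s_1}-\mathrm e^{\varepsilon-\eta}t_jQ^{y,s_2}-\nu(\mathbf 1_{s_1}-t_j\mathbf 1_{s_2})\ \big|\ \mathcal F\big)\le0. \tag{11}$$

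**Theorem 6.** *Every $(\varepsilon-\eta,\mathcal F)$-RLDP protocol satisfies (11), and every protocol satisfying (11) is $(\varepsilon,\mathcal F)$-RLDP. Replacing the privacy constraint by (11) raises the optimum of NURP or RURP by at most $|\mathcal Y|\,d_{\max}\,\eta/(\varepsilon-\eta)$.*

The number of constraints is linear in $1/\eta$. The next result shows that, unless $\mathsf P=\mathsf{NP}$, no condition with these two inclusions can be tested for all polytopes in time polynomial in the input size and $\log(1/\eta)$.

**Theorem 7.** *Given a polytope $\mathcal F$ described by rational inequalities, a protocol $Q$, and a rational $\eta>0$, it is NP-hard to distinguish the case that $Q$ satisfies $(\log2-\eta,\mathcal F)$-RLDP from the case that it violates $(\log2,\mathcal F)$-RLDP. This holds even if $|\mathcal S|=|\mathcal Y|=2$, $Q$ is deterministic, and $P_s\ge1/3$ on $\mathcal F$.*

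## VI. Examples

*Finite samples.* RLDP protects the user when $P^*\in\mathcal F$. The radius in [1] achieves this with probability $1-\alpha$ only as $n\to\infty$. A radius that is valid for every $P^*$ at a given $n$ must be much larger when $\alpha$ is small.

To see this, let $\alpha\le1/4$ and let $P^*$ have a cell of mass $2\alpha/n$. This cell is observed with probability at least $1-\mathrm e^{-2\alpha}>\alpha$. It then contributes at least $(1-2\alpha)^2/(2\alpha n)$ to $\sum_{s,u}(\hat P_{s,u}-P^*_{s,u})^2/P^*_{s,u}$. So any valid χ² radius chosen in advance satisfies

$$B\ge\frac1{8\alpha n}.$$

For the likelihood ball, let $k=|\mathcal S||\mathcal U|$. Agrawal [16, Thm. I.3] proved that $\mathbb E\exp(tD_{f_1}(P^*\|\hat P))\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. By Markov's inequality with $t=n/2$, the radius

$$\rho=\frac2n\Big((k-1)\log2+\log\frac1\alpha\Big)$$

is valid for every $P^*$ and $n$. With this radius, the protocol computed from (10) satisfies (1) under $P^*$ with probability at least $1-\alpha$. For the sizes $k=15$ and $n=15000$ used in [1], and $\alpha=10^{-6}$, we get $\rho<0.0032$, while the χ² ball needs $B>8$.

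*The Hellinger ball.* For $r=1/2$ we have $\psi(t)=2(1-t)$. Hence $\sigma(z,c)=-2c$ if $z\ge c$, and $\sigma(z,c)=\infty$ otherwise. Theorem 3 becomes the second-order cone program

$$\min\Big\{c(B-2)+\nu+\sum_s\mu_s:\ c\ge0,\ \ \mu_s\ge\max_uv_{s,u},\ \ \sum_u\frac{\hat P_{s,u}\,c^2}{\mu_s-v_{s,u}}\le\nu\ \ \forall s\Big\}.$$

*An admissible generator that is not root-convex.* Let $f(x)=-\log x-15\log\frac{x+40}{41}$. Then $\omega(x):=-xf'(x)=\frac{16x+40}{x+40}\ge1$, so every $\lambda\in\Lambda_f$ is at most $-1$. We have $xf''=-\zeta f'$, where $\zeta=1-x\omega'/\omega$ has minimum $2/5$, attained at $x=10$. Root-convexity would require $\zeta\ge1/2$, so it fails. With $a=0$ and $\kappa=1$, however, (5) reads $\omega'/\zeta\le-\lambda$. This holds because $\omega'\le3/8$. So Definition 3 cannot replace Definition 2 in Theorem 2.

## VII. Discussion

Among smooth divergences, the convexity found in [1] for the χ² ball holds precisely for the admissible ones. For root-convex divergences it leads to explicit convex programs, and these include confidence sets with finite-sample guarantees.

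Three questions remain open. First, we have no closed-form support function for admissible generators that are not root-convex. Second, the necessity part of Theorem 2 assumes smoothness. Third, for $f(x)=x\log x$ we obtain only the scheme of Theorem 6. Theorem 7 concerns polytopes, so it does not rule out a faster method for that ball.

## Appendix A. Proof of Theorem 2

Let $f$ be smooth, and let $I$ be the range of $f'$, which is an open interval. Each element of $\Lambda_f$ is a weighted average of values of $f'$, so $\Lambda_f\subset I$. For $\lambda\in I$ and strictly positive $q,R\in\mathcal P_{\mathcal U}$, define

$$\Phi_q(t,R)=\sum_uq_u\,f\Big(\frac{tR_u}{q_u}\Big),\qquad g_{\lambda,q}(R)=\min_{t>0}\{\Phi_q(t,R)-\lambda t\}.$$

The derivative $\partial_t\Phi_q=\sum_uR_uf'(tR_u/q_u)$ is an increasing bijection from $(0,\infty)$ to $I$. So the minimizer $t$ exists and is unique. It increases continuously from $0$ to $\infty$ as $\lambda$ runs through $I$. By the implicit function theorem it is $C^1$ in $R$. The gradient of $g_{\lambda,q}$ equals $\nabla_R\Phi_q$ evaluated at the minimizer, so $g_{\lambda,q}$ is $C^2$.

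**Lemma 1.** *Fix $\lambda\in I$. If (5) holds for some $a,\kappa$, then $g_{\lambda,q}$ is convex for every alphabet and every positive $q$. Conversely, if $g_{\lambda,q}$ is convex for every positive $q$ on four letters, then (5) holds for some $a,\kappa$.*

*Proof.* Fix $q$ and $R$, and let $t$ be the minimizer. Put $x_u=tR_u/q_u$, and write $f'=f'(x_u)$ and $m=x_uf''(x_u)$. Let $\mathbb E$ denote the average over $u\sim R$. Stationarity in $t$ says that $\mathbb Ef'=\lambda$.

A direction in the simplex has the form $H_u=R_uh_u$ with $\mathbb Eh=0$. Differentiation gives

$$\partial_t^2\Phi_q=\frac{\mathbb Em}t,\qquad\partial_t\partial_H\Phi_q=\mathbb E[(f'+m)h],\qquad\partial_H^2\Phi_q=t\,\mathbb E[mh^2].$$

Therefore

$$\partial_H^2g_{\lambda,q}(R)=t\left(\mathbb E[mh^2]-\frac{(\mathbb E[(f'+m)h])^2}{\mathbb Em}\right).$$

Use the inner product $\langle h,h'\rangle=\mathbb E[mhh']$, and project $(f'+m)/m$ onto the orthogonal complement of $1/m$. This gives

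$$\max_{h\neq0,\ \mathbb Eh=0}\frac{(\mathbb E[(f'+m)h])^2}{\mathbb E[mh^2]}=\min_{a\in\mathbb R}\mathbb E\frac{(f'+m-a)^2}m=\mathbb Em+\min_{a\in\mathbb R}\mathbb E\,K_a(x_u),$$

where

$$K_a(x)=\frac{(a-f'(x))^2}{xf''(x)}-2(a-\lambda).$$

So the Hessian of $g_{\lambda,q}$ at $R$ is positive semidefinite if and only if

$$\min_a\ \mathbb E\,K_a(x_u)\le0. \tag{12}$$

Averaging (5) gives (12), which proves the first claim.

For the converse, take any positive $R$ and $x$ on four letters with $\sum_uR_uf'(x_u)=\lambda$. This pair arises above from $q_u=tR_u/x_u$, with $t$ chosen so that $q$ sums to one. Splitting atoms if necessary, we conclude that $\min_a\mathbb E_wK_a\le0$ for every law $w$ on $(0,\infty)$ that has at most four atoms and satisfies $\mathbb E_wf'=\lambda$.

For each such $w$ with at most two atoms, let $A_w=\{a:\mathbb E_wK_a\le0\}$. This is a nonempty compact interval, since $\mathbb E_wK_a$ is a strictly convex quadratic in $a$.

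Any two intervals $A_w$ and $A_{w'}$ meet. Indeed, let $a_\theta$ minimize the quadratic for the mixture $(1-\theta)w+\theta w'$, which has at most four atoms. The minimum is nonpositive, so $a_\theta\in A_w\cup A_{w'}$. The path $\theta\mapsto a_\theta$ is continuous, starts in $A_w$ and ends in $A_{w'}$. The two closed intervals therefore cannot be disjoint.

Pairwise intersecting compact intervals have a common point $a$. Put $b(x)=\lambda-f'(x)$. If $b(x)=0$, the point mass at $x$ gives $K_a(x)\le0$. If $b(x)>0>b(x')$, the law on $\{x,x'\}$ with weights proportional to $-b(x')$ and $b(x)$ gives

$$\frac{K_a(x)}{b(x)}\le\frac{K_a(x')}{b(x')}.$$

Both signs of $b$ occur, because $\lambda\in I$. So there is a real $\kappa$ between the supremum of the left side and the infimum of the right side. Then $K_a\le\kappa b$ everywhere, which is (5). ∎

Let $G(R)=\min_pD_f(p\circ R\|\hat P)$, so that $\mathcal F_{U|S}=\{R:G(R)\le B\}$. Suppose that $\hat P$ and $R$ are strictly positive, and put $q_s=\hat P_{U|s}$ and $t_s=p_s/\hat P_s$. Since $\sum_s\hat P_st_s=1$, every $\lambda\in I$ satisfies

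$$D_f(p\circ R\|\hat P)=\lambda+\sum_s\hat P_s\big(\Phi_{q_s}(t_s,R_s)-\lambda t_s\big)\ \ge\ \lambda+\sum_s\hat P_s\,g_{\lambda,q_s}(R_s). \tag{13}$$

*Proof of Theorem 2, part 1.* First let $\hat P$ and $R$ be strictly positive. By the intermediate value theorem, there is a $\lambda\in I$ for which the minimizers $t_s$ defining $g_{\lambda,q_s}(R_s)$ satisfy $\sum_s\hat P_st_s=1$. Then (13) is an equality for $p_s=\hat P_st_s$. Moreover, the numbers $x_{s,u}=p_sR_{s,u}/\hat P_{s,u}$ have mean one under $\hat P$, and

$$\sum_{s,u}\hat P_{s,u}\,x_{s,u}f'(x_{s,u})=\sum_sp_s\sum_uR_{s,u}f'(x_{s,u})=\lambda.$$

So $\lambda\in\Lambda_f$. It follows that

$$G(R)=\max_{\lambda\in\Lambda_f}\Big\{\lambda+\sum_s\hat P_s\,g_{\lambda,q_s}(R_s)\Big\}.$$

By Lemma 1, $G$ is convex on the strictly positive $R$.

Now let $\hat P$ be arbitrary, and let $P=p\circ R$ and $P'=p'\circ R'$ lie in $\mathcal F$. Let $\pi$ be uniform on $\mathcal S\times\mathcal U$. Choose strictly positive distributions $W_j$ and $W'_j$ whose conditionals tend to $R$ and $R'$. Choose $\theta_j\downarrow0$ so fast that $\theta_jD_f(W_j\|\pi)$ and $\theta_jD_f(W'_j\|\pi)$ tend to zero. Put

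$$\hat P^j=(1-\theta_j)\hat P+\theta_j\pi,\qquad P^j=(1-\theta_j)P+\theta_jW_j,\qquad P'^j=(1-\theta_j)P'+\theta_jW'_j.$$

Each conditional $R^j_s$ of $P^j$ is a mixture of $R_s$ and the corresponding conditional of $W_j$. Hence $R^j\to R$, and likewise $R'^j\to R'$. By joint convexity, both $D_f(P^j\|\hat P^j)$ and $D_f(P'^j\|\hat P^j)$ are at most $B+o(1)$.

For $\xi\in[0,1]$, the positive case now gives marginals $p^j$ with

$$D_f\big(p^j\circ(\xi R^j+(1-\xi)R'^j)\,\big\|\,\hat P^j\big)\le B+o(1).$$

Pass to a subsequence along which $p^j$ converges. Lower semicontinuity gives $\xi R+(1-\xi)R'\in\mathcal F_{U|S}$. ∎

*Proof of Theorem 2, part 2.* We give one value of $S$ a small probability. The other value then fixes the multiplier $\lambda$ and contributes only an affine term to first order.

By Lemma 1 there are $\lambda\in\Lambda_f$ and positive distributions $q,R^+,R^-$ on four letters such that, with $R^0=(R^++R^-)/2$,

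$$\Delta:=g_{\lambda,q}(R^0)-\tfrac12\big(g_{\lambda,q}(R^+)+g_{\lambda,q}(R^-)\big)>0.$$

We may assume that $\lambda=\mathbb E[Xf'(X)]$ for a *nonconstant* $X>0$ with mean one and at most three values. If $\lambda\ne f'(1)$, this follows from Carathéodory's theorem applied to the planar points $(x,xf'(x))$. If $\lambda=f'(1)$, take $X=1\pm\xi$ with equal probabilities and replace $\lambda$ by $\mathbb E[Xf'(X)]$. For small $\xi$ this preserves $\Delta>0$, because $g_{\lambda,q}(R)$ is concave, and so continuous, in $\lambda\in I$.

Split atoms so that $X$ takes values $x_u$ with positive probabilities $q'_u$ on four letters. Put $T_u=q'_ux_u$. Then $T$ is a distribution, and $D:=\Phi_{q'}(1,T)>0$ by strict convexity. Since $f'(x_u)$ is not constant, there is a vector $H$ with $\sum_uH_u=0$ and $\sum_uH_uf'(x_u)=1$. Thus

$$\partial_t\Phi_{q'}(1,T)=\lambda,\qquad\partial_H\Phi_{q'}(1,T)=1. \tag{14}$$

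Take $\hat P=(\theta,1-\theta)\circ(q,q')$. We claim that for each fixed positive $R$ and real $b$, as $\theta\downarrow0$,

$$G(R,\,T+\theta bH)=D+\theta\big(g_{\lambda,q}(R)+b+\lambda-D\big)+o(\theta). \tag{15}$$

By (14), the minimizer defining $g_{\lambda,q'}(T)$ is $t=1$, and

$$g_{\lambda,q'}(T+\theta bH)=D-\lambda+\theta b+o(\theta).$$

So (13) gives the lower bound in (15). For the upper bound, let $t_1$ be the minimizer defining $g_{\lambda,q}(R)$, and put $t_2=(1-\theta t_1)/(1-\theta)=1+O(\theta)$. By (14),

$$\Phi_{q'}(t_2,T+\theta bH)-\lambda t_2=D-\lambda+\theta b+o(\theta).$$

The equality in (13) now gives the upper bound.

Apply (15) to the two points with $R=R^\pm$ and $b=-g_{\lambda,q}(R^\pm)$. At both of them, $G=D+\theta(\lambda-D)+o(\theta)$. At their midpoint, $G=D+\theta(\lambda-D+\Delta)+o(\theta)$. For small $\theta$, the radius $B=D+\theta(\lambda-D+\Delta/2)$ is positive, and the projection contains the two points but not their midpoint. ∎

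*Proof of Corollary 1.* For $f_r$, put $z=x^{-r}$. Then $f'(x)=-z$ and $xf''(x)=rz$. If $r\ge1/2$, then (5) holds with $a=0$ and $\kappa=2$. Conversely, (5) at $\lambda=f'(1)=-1$ reads

$$\frac{(a+z)^2}{rz}\le2(a+1)+\kappa(z-1)\qquad\text{for all }z>0.$$

Letting $z\to0$ forces $a=0$. Then $z=1$ gives $r\ge1/2$.

Next let $f$ be any admissible generator, and take $\lambda=f'(1)$. Setting $x=1$ in (5) shows that $a\ge f'(1)$. For $x\le1/2$, the difference $a-f'(x)$ is therefore at least a positive constant times $1+|f'(x)|$. The right side of (5) is at most a constant times $1+|f'(x)|$. Hence

$$\liminf_{x\downarrow0}\frac{xf''(x)}{1+|f'(x)|}>0.$$

For the Kullback–Leibler and Jensen–Shannon generators, $xf''(x)\le1$ and $|f'(x)|\to\infty$ as $x\downarrow0$. For the other two, $xf''(x)\to0$. So none of the four is admissible. ∎

## Appendix B. Support functions

*Proof of Theorem 3.* Every slope of $f$ is at most $f'(\infty)$, so $\psi$ is nonincreasing. Extend $\psi$ to $0$ by its limit. Since $p\circ R$ and $\hat P$ both sum to one,

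$$D_f(p\circ R\|\hat P)=\sum_{\hat P_{s,u}>0}\hat P_{s,u}\,\psi\Big(\sqrt{p_sR_{s,u}/\hat P_{s,u}}\Big).$$

The geometric mean is concave, so this expression is jointly convex in $(p,R)$. Hence $\mathcal F_{U|S}$ is convex.

Introduce a variable $t_{s,u}\in\{t\ge0:\psi(t)<\infty\}$ for each nonempty cell. Because $\psi$ is nonincreasing, the support function is the supremum of $\sum_{s,u}v_{s,u}R_{s,u}$ over $p\ge0$, $R\ge0$ and $t$, subject to

$$\sum_sp_s=1,\qquad\sum_uR_{s,u}=1,\qquad\sum_{s,u}\hat P_{s,u}\psi(t_{s,u})\le B,\qquad\hat P_{s,u}t_{s,u}\le\sqrt{\hat P_{s,u}p_sR_{s,u}}.$$

To satisfy the hypothesis of Theorem 1, take $p\circ R$ strictly positive and close to $\hat P$, and take each $t_{s,u}$ slightly below its upper bound. The inequalities are then strict, because $\psi$ is continuous at $1$ and $\psi(1)=0<B$.

Give the four kinds of constraint the multipliers $\nu$, $\mu_s$, $c$ and $2z_{s,u}$. The Lagrangian is

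$$\begin{aligned}cB+\nu+\sum_s\mu_s&+\sum_{s,u}\hat P_{s,u}\big(-2z_{s,u}t_{s,u}-c\,\psi(t_{s,u})\big)\\&+\sum_s\Big[-\nu p_s+\sum_u\Big(2z_{s,u}\sqrt{\hat P_{s,u}p_sR_{s,u}}-(\mu_s-v_{s,u})R_{s,u}\Big)\Big].\end{aligned}$$

The supremum of the first line over $t$ is the objective in (6). The bracket for $s$ is unbounded unless $\mu_s\ge\max_uv_{s,u}$. In that case it is nonpositive at $p_s=0$, and for $p_s>0$ its supremum over $R_s\ge0$ is

$$p_s\Big(\sum_u\frac{\hat P_{s,u}z_{s,u}^2}{\mu_s-v_{s,u}}-\nu\Big).$$

So the supremum of the bracket over $(p_s,R_s)$ is $0$ if (7) holds and $\infty$ otherwise. ∎

*Proof of Theorem 4.* Let $r\ne1$. For a nonzero vector $b\ge0$ and a distribution $\pi$, Hölder's inequality gives

$$\beta^{-1}\Big(\sum_jb_j^r\pi_j^{1-r}\Big)^{1/r}\ge\beta^{-1}\sum_jb_j, \tag{16}$$

with equality when $\pi$ is proportional to $b$.

For $P=p\circ R$, the Rényi constraint reads

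$$\beta^{-1}\Big(\sum_sh_s(R_s)^rp_s^{1-r}\Big)^{1/r}\le\beta^{-1}\mathrm e^{\beta\rho}.$$

By (16), the minimum of the left side over $p$ is $\beta^{-1}\sum_sh_s(R_s)$. Again by (16), the minimum of $\beta^{-1}h_s(R_s)$ over $R_s$ is $\beta^{-1}\hat P_s$. Using this for all $s\notin\{s_1,s_2\}$ proves (8).

For $s\in\{s_1,s_2\}$ and $R$ in the positive orthant,

$$\frac{h_s(R)}\beta=\min_{p>0}\Big\{p+\frac1{r-1}\sum_u\hat P_{s,u}^{\,r}\big(\sqrt{pR_u}\big)^{2-2r}\Big\},$$

with the minimum at $p=h_s(R)$. The map $t\mapsto t^{2-2r}/(r-1)$ is convex and decreasing. So the expression in braces is jointly convex, and $h_s/\beta$ is convex.

Positive distributions close to $\hat P_{U|s_1}$ and $\hat P_{U|s_2}$ satisfy (8) strictly. The projection is convex by Theorem 3, so its positive points are dense in it. We may therefore apply Theorem 1 on the positive orthant. The dual function is

$$\frac{cC}\beta+\sum_{i=1}^2\Big[\mu_i-\inf_{R>0}\Big\{\sum_u(\mu_i-v_{i,u})R_u+\frac c\beta h_{s_i}(R)\Big\}\Big]. \tag{17}$$

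As a supremum of linear functions of $(c,\mu,v)$, it is convex and lower semicontinuous. Since $r>1/2$, the function $h_{s_i}$ grows sublinearly in each coordinate. So (17) is infinite if $\mu_i<\max_uv_{i,u}$.

Now let $c>0$ and $w_u=\mu_i-v_{i,u}>0$. Put $m=\sum_uw_uR_u$ and $A=\sum_u\hat P_{s_i,u}w_u^\beta$. Apply (16) with $b_u=\hat P_{s_i,u}w_u^\beta$ and $\pi_u=w_uR_u/m$. For fixed $m$, it shows that the infimum of $h_{s_i}(R)/\beta$ is $Am^{-\beta}/\beta$. Furthermore,

$$\min_{m>0}\Big\{m+\frac{cA}\beta m^{-\beta}\Big\}=\frac{1+\beta}\beta\,(cA)^{1/(1+\beta)}.$$

Hence (17) equals (9) on the interior of its domain. The boundary values of a lower semicontinuous convex function are limits along segments from the interior. This proves the claims for $r\neq1$.

For $r=1$, the chain rule for relative entropy shows that the projection is given by the convex constraint

$$\sum_{i=1}^2\sum_u\hat P_{s_i,u}\log\frac{\hat P_{u|s_i}}{R_{i,u}}\le\rho.$$

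Apply Theorem 1 in the same way. The Lagrangian separates over cells. Its supremum is reached at $R_{i,u}=c\hat P_{s_i,u}/(\mu_i-v_{i,u})$, as a limit for empty cells. Substitution gives (10). ∎

## Appendix C. Other uncertainty sets

*Proof of Theorem 5.* We use two known results.

- A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and the degrees of its polynomials [14].
- Given a membership oracle for a convex body, together with an inner and an outer ball, a linear function can be weakly optimized over the body in oracle-polynomial time [15, Sec. 4.3]. That is, for a tolerance $\eta'$ given in binary, one finds a point within $\eta'$ of the body whose value is optimal, up to $\eta'$, against all points at depth $\eta'$ in the body.

Fix one constraint (3), with vectors $v_1$ and $v_2$. Divide the cells into three blocks: row $s_1$, row $s_2$, and the remaining cells, if any. Put $v_3=0$.

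Let $M_i(p,w)$ be the least contribution of block $i$ to $D_f$, over nonnegative vectors on that block with total mass $p$ and inner product $w$ with $v_i$. This function is proper and convex. It is lower semicontinuous, because the vectors stay bounded when $p$ does. Its conjugate is

$$\Psi_i(a,b)=\sum_{x\in\text{block }i}\hat P_x\,\phi(a+bv_{i,x}),$$

with the convention of (4) for empty cells. By biconjugation, $M_i(p,w)\le B_i$ if and only if $ap+bw-\Psi_i(a,b)\le B_i$ for all $a,b$.

So (3) fails exactly when there are $p_i\ge0$, $m_i\in[\min v_i,\max v_i]$ and $B_i\in\mathbb R$ such that

$$\sum_ip_i=1,\qquad\sum_iB_i\le B,\qquad m_1+m_2>0,\qquad ap_i+bp_im_i-\Psi_i(a,b)\le B_i\quad\forall a,b,i.$$

Consider the lines on which $a+bv_{i,x}$ is an endpoint of a piece of $\phi$. They divide the plane into polynomially many faces. On each face, $\Psi_i$ is either an explicit polynomial or $\infty$. The condition above is therefore a sentence of polynomial length in at most eleven variables. This proves part 1.

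The same argument, with a single block of mass one, decides whether the worst-case distortion exceeds a given $D$. So we have a polynomial-time membership test for the compact convex set

$$\mathcal K=\{(Q,D):\ Q\text{ is }(\varepsilon,\mathcal F)\text{-RLDP},\ \ \text{objective}(Q)\le D\le d_{\max}+2\}.$$

Put $\xi=(\mathrm e^\varepsilon-1)/(\mathrm e^\varepsilon+1)$. Every protocol whose entries lie within $\xi/|\mathcal Y|$ of $1/|\mathcal Y|$ is RLDP. So, within its affine hull, $\mathcal K$ contains a ball of radius $\xi/|\mathcal Y|$. Its centre is the uniform protocol paired with $D=d_{\max}+1$.

Minimize $D$ weakly with tolerance $\eta'$, and move the resulting point a fraction $\eta'|\mathcal Y|/\xi$ of the way to this centre. The new point lies in $\mathcal K$. The same move takes an optimal point to depth $\eta'$. The total error is thus $O(\eta'|\mathcal Y|(d_{\max}+1)/\xi)$, and a suitable $\eta'$ proves part 2. ∎

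*Proof of Theorem 6.* For $P\in\mathcal F$, write $A_i=\mathbb P(Y=y\mid S=s_i)$ and $t=P_{s_1}/P_{s_2}\in[\gamma,1/\gamma)$. Apply Theorem 1 to $\mathcal C=\mathcal F$ with the constraint $P_{s_1}\le t_jP_{s_2}$. Its hypothesis holds by our choice of the indices $j$. It shows that (11) is equivalent to

$$tA_1\le\mathrm e^{\varepsilon-\eta}t_jA_2\qquad\text{for all }P\in\mathcal F\text{ with }t\le t_j. \tag{18}$$

Clearly $A_1\le\mathrm e^{\varepsilon-\eta}A_2$ implies (18). Conversely, given $P$, choose $j$ with $t_{j-1}\le t<t_j$. Constraint (11) is imposed for this $j$, and (18) gives $A_1\le\mathrm e^\varepsilon A_2$.

Finally, let $Q$ be $(\varepsilon,\mathcal F)$-RLDP. Then $A_1-\mathrm e^{\varepsilon-\eta}A_2\le(1-\mathrm e^{-\eta})A_1\le\eta$. Mix $Q$ with the uniform protocol, giving the latter weight $\theta=\min\{1,|\mathcal Y|\eta/(\varepsilon-\eta)\}$. The mixture is $(\varepsilon-\eta,\mathcal F)$-RLDP. This is trivial if $\theta=1$, and otherwise it follows from $\theta(\mathrm e^{\varepsilon-\eta}-1)/|\mathcal Y|\ge\eta$. Under every distribution, the distortion rises by at most $\theta d_{\max}$. ∎

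*Proof of Theorem 7.* We reduce from PARTITION. Given positive integers $a_1,\dots,a_N$ with sum $M$, it asks whether some subset sums to $M/2$. As in [12], we build a polytope on which a concave quadratic in two linear forms detects integrality.

For $x,y\in[0,1]^N$, set $z_N=w_N=0$ and define the linear forms

$$z_{j-1}=\frac{3x_j+z_j}4,\qquad w_{j-1}=\frac{9x_j+6y_j+w_j}{16}.$$

All of them take values in $[0,1]$. Let $\mathcal K$ be the polytope defined by $\sum_ja_jx_j=M/2$ and $y_j\ge x_j+z_j-1$ for all $j$. It contains the point with all $x_j=1/2$ and all $y_j=1$.

On $\mathcal K$ we have

$$x_jz_j-y_j\le\min\{x_jz_j,\ (1-x_j)(1-z_j)\}\le x_j(1-x_j),$$

where the last step averages the two terms with weights $1-x_j$ and $x_j$. Put $E_j=w_j-z_j^2$. Then

$$16E_{j-1}=9x_j(1-x_j)-6(x_jz_j-y_j)+E_j\ \ge\ 3x_j(1-x_j)+E_j.$$

If a partition exists, its indicator vector $x$, together with $y_j=x_jz_j$, gives a point of $\mathcal K$ with $E_0=0$.

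If no partition exists, rounding $x$ to a nearest binary vector changes $\sum_ja_jx_j$ by at least $1/2$. So some $x_j$ is at distance at least $1/(2M)$ from $\{0,1\}$, and $x_j(1-x_j)\ge1/(4M)$. With $\tau=16^{-N}/(2M)$, it follows that $E_0\ge3\tau/2$ on all of $\mathcal K$.

We now map $\mathcal K$ into the distributions on $\{1,2\}\times\{0,\dots,2N+1\}$. Put $z=z_0$ and $w=w_0-\tau\in[-1,1]$. Give the two rows the masses $P_1=(1+z)/3$ and $P_2=(2-z)/3$, and set

$$P_{1,0}=\frac{10(1+z)-z-w}{100},\qquad P_{2,0}=\frac{10(2-z)-2z+w}{200}.$$

Then $A_1:=P_{1,0}/P_1\in[0.27,0.33]$ and $A_2:=P_{2,0}/P_2\in[0.1,0.2]$.

In row 1, cells $1,\dots,2N$ hold the numbers $x_j/(20N)$ and $y_j/(20N)$, whose sum is at most $0.1$. In row 2 these cells are zero. The last cell of each row takes the remaining mass, which is nonnegative. This map is affine, and $(x,y)$ can be read off from $P$. Its image $\mathcal F$ therefore has a description by polynomially many rational inequalities.

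Let the protocol report whether $U=0$. Three of its four likelihood ratios are below $3/2$, and the remaining one is $A_1/A_2$. Direct calculation gives

$$A_1-2A_2=\frac{0.09\,(\tau-E_0)}{(1+z)(2-z)}.$$

If a partition exists, this is positive at some point of $\mathcal F$, so $(\log2,\mathcal F)$-RLDP fails. Otherwise it is at most $-\tau/50$ throughout $\mathcal F$, because $(1+z)(2-z)\le9/4$. Since $2A_2\le1$, we then have $A_1\le2\mathrm e^{-\tau/50}A_2$. So the protocol satisfies $(\log2-\eta,\mathcal F)$-RLDP with $\eta=\tau/50$. ∎
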